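\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\er}{\varepsilon^{\mathrm{R}}}

\title{Delaying the Drift Reduces Block-wise\\ Certified Unlearning to Gaussian Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block-wise noisy fine-tuning unlearns data by perturbing one orthogonal block of parameters at a time. Dolgova and Stich proved that it is certified, with R\'enyi budgets that add across blocks, by extending shifted R\'enyi divergences to vector-valued shifts. We prove their theorem, with the same constants, from ordinary composition of Gaussian mechanisms. We lay the initial offset and the clipped gradients end to end, cut the resulting path in proportion to the noise variances, and attach one piece to each noise vector. The proof uses no shifted divergence, no coupling of unlearning trajectories, and no optimization of shifts. It also shows that splitting the budget equally among blocks requires no assumption that the blocks are balanced.
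\end{abstract}

\section{Introduction}

A model owner who receives a deletion request would like to honor it without training a new model. Certified unlearning makes this goal precise: the updated model must be statistically close to one produced without the deleted data. Noisy fine-tuning (NFT)~\cite{koloskova} achieves this for arbitrary losses, using clipped gradient steps with Gaussian noise on the retained data. To limit the loss of accuracy, Dolgova and Stich~\cite{dolgova} run NFT on orthogonal blocks in turn. Their main result \cite[Theorem~4.2]{dolgova} states that per-block R\'enyi budgets $\er_1,\dots,\er_k$ of order $q$ give an $(\varepsilon,\delta)$ certificate with
\begin{equation}\label{eq:eps}
\varepsilon=\sum_{i=1}^k\er_i+\frac{\log(1/\delta)}{q-1}.
\end{equation}

Although \eqref{eq:eps} looks like a composition bound, it does not follow by composing the steps of the algorithm. That would charge the whole initial discrepancy of a block to its first noise vector. Moreover, the gradients of the active block depend on frozen blocks that have not yet been unlearned.

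The proof in~\cite{dolgova} therefore uses privacy amplification by iteration~\cite{feldman}. It defines block versions of the $\infty$-Wasserstein distance and of the shifted R\'enyi divergence, adapts two lemmas to them, alternates these lemmas along the run, and optimizes a sequence of shifts. The simplest alternative technique we know is shifted interpolation~\cite{bok}, which is used in recent unlearning analyses~\cite{benarroch1,benarroch2}. It avoids shifted divergences, but it needs a third process coupled to one of the two runs, a recursion for the distance between them, and again a choice of shifts.

We show that these constructions are unnecessary for block-wise NFT. The final value of a block is a weighted sum of bounded terms and Gaussian terms, and it suffices to regroup this sum. Our contributions are as follows.
\begin{itemize}
\item \textbf{Method.} We write the output of a single run as a fixed function of Gaussian vectors whose conditional means are small. This takes one telescoping sum and one elementary inequality.
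\item \textbf{Certification.} We deduce the theorem of~\cite{dolgova} for every loss and every orthogonal decomposition, in both its clipping and its proximity formulation (Theorem~\ref{thm:main}). The only lemma is Gaussian composition, which the earlier techniques also use and which we prove in a few lines.
\item \textbf{Equal budgets.} The equal-blocks corollary of~\cite{dolgova} treats the block norms as approximately equal. We prove it without this approximation (Corollary~\ref{cor:equal}).
\end{itemize}
The algorithm and its certificate are due to~\cite{koloskova,dolgova}, and the idea of spreading a discrepancy over later noise is due to~\cite{feldman}. What we add is a direct way of carrying out that idea. Appendix~\ref{app:related} gives a closer comparison.

\section{Preliminaries and Problem Statement}

We first fix notation and record the one fact about Gaussians that we need.

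\textbf{Setup.}
Let $\mathcal A$ be a learning algorithm with outputs in $\R^d$. For a dataset $\mathcal D$ and a forget set $\mathcal D_f\subseteq\mathcal D$, write $\mathcal D_r=\mathcal D\setminus\mathcal D_f$, $\hat\x=\mathcal A(\mathcal D)$ and $\hat\x'=\mathcal A(\mathcal D_r)$. We fix a joint law of $(\hat\x,\hat\x')$. Norms are Euclidean, and $\Pi_C$ is the projection onto the centered ball of radius $C$. All maps and sets are assumed measurable.

\begin{definition}[$(\varepsilon,\delta)$-unlearning~\cite{koloskova}]
Write $X\approx_{\varepsilon,\delta}X'$ if $\Pr[X\in O]\le e^\varepsilon\Pr[X'\in O]+\delta$ for every set $O$, and likewise with $X$ and $X'$ exchanged. A mechanism $\mathcal U$ is an $(\varepsilon,\delta)$-unlearning algorithm for $\mathcal A$ if some algorithm $\bar{\mathcal A}$ satisfies $\mathcal U(\hat\x,\mathcal D,\mathcal D_f)\approx_{\varepsilon,\delta}\bar{\mathcal A}(\mathcal D_r)$ for every $\mathcal D_f\subseteq\mathcal D$.
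\end{definition}

As in~\cite{koloskova,dolgova}, $\bar{\mathcal A}$ runs the same unlearning procedure, with the same parameters, from $\hat\x'$. We must therefore compare two runs that differ only in their starting points.

\begin{definition}[Noisy fine-tuning~\cite{koloskova}]
Let $\gamma,\sigma,C_1>0$ and $\lambda\ge0$, with $\kappa:=1-\gamma\lambda\in(0,1]$. From a starting point $\x_0$, NFT performs $T\ge1$ steps
\[
\x_t=\kappa\,\x_{t-1}+u_t+\xi_t,\qquad u_t=-\gamma\,\Pi_{C_1}(g_{t-1}),
\]
where $g_{t-1}$ is a stochastic gradient on $\mathcal D_r$ at $\x_{t-1}$ and $\xi_t\sim\mathcal N(0,\sigma^2I)$ is fresh noise.
\end{definition}

We call $u_t$ the \emph{drift}. We use only that $\|u_t\|\le\gamma C_1$ and that $u_t$ is determined before $\xi_t$ is drawn. The distance between the starting points is controlled either by clipping, $\x_0=\Pi_{C_0}(\hat\x)$, or by the following quantity.

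\begin{definition}[Initial discrepancy~\cite{dolgova}]
For $\rho\in(0,1)$, let $\Delta(\rho)$ be the least $\Delta$ with $\Pr[\|\hat\x-\hat\x'\|\le\Delta]\ge1-\rho$.
\end{definition}

The next lemma is standard~\cite{abadi,mironov}.

\begin{lemma}[Gaussian composition]\label{lem:comp}
Let $Y=(Y_1,\dots,Y_N)$ and $Y'=(Y'_1,\dots,Y'_N)$ be sequences of random vectors. Suppose that, given earlier entries $y_{<n}$, their $n$-th entries have laws $\mathcal N(m_n(y_{<n}),s_n^2I)$ and $\mathcal N(m'_n(y_{<n}),s_n^2I)$, where $s_n>0$ and $\|m_n-m'_n\|\le h_n$ everywhere. Then for $q>1$ and $\delta\in(0,1)$,
\[
Y\approx_{\varepsilon,\delta}Y'\qquad\text{whenever}\qquad
\varepsilon\ge E+\frac{\log(1/\delta)}{q-1},\quad E:=\sum_{n=1}^N\frac{q\,h_n^2}{2s_n^2}.
\]
\end{lemma}

\begin{proof}
Let $\varphi_m$ be the density of $\mathcal N(m,s^2I)$. Completing the square gives
\[
\int\varphi_m^q\,\varphi_{m'}^{1-q}=\exp\Bigl(\frac{q(q-1)\|m-m'\|^2}{2s^2}\Bigr).
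\]
Let $p,p'$ be the densities of $Y,Y'$. Integrating out $y_N,\dots,y_1$ in this order yields $\int p\,(p/p')^{q-1}\le e^{(q-1)E}$. By Markov's inequality, the set where $p>e^\varepsilon p'$ has $p$-mass at most $\delta$. Hence $\Pr[Y\in O]\le e^\varepsilon\Pr[Y'\in O]+\delta$. The hypotheses are symmetric in $Y$ and $Y'$.
\end{proof}

\section{Proof Motivation}

Two special cases explain the construction. The proof in Section~\ref{sec:proof} does not depend on them. Consider NFT on the whole space, started at a point $u_0$ with $\|u_0\|\le C_0$. With $w_t=\kappa^{T-t}$, its output is
\[
\x_T=\sum_{t=0}^Tw_tu_t+\sum_{t=1}^Tw_t\xi_t .
\]

\subsection{Sharing the initial offset}

Only this sum is released, so we may group its terms as we like. If $\lambda=0$, then
\[
\x_T=\sum_{t=1}^T\Bigl(\frac{u_0}{T}+u_t+\xi_t\Bigr).
\]
Given the past, each summand is Gaussian with a mean of norm at most $C_0/T+\gamma C_1$. We can thus apply Lemma~\ref{lem:comp} to the summands instead of the iterates.

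\subsection{Delaying the gradients}

Weight decay multiplies a drift by $w_t$ but a noise variance by $w_t^2$. Early steps then hold a larger share of the drift than of the variance, so part of their drift should move to later steps.

At the minimal-noise parameters of~\cite{dolgova}, where $\kappa^T=1-\lambda C_0/C_1\in(0,1)$, this can be done by pairing terms. Put $v_j=u_{T-j}$ for $0\le j<T$ and $v_j=\gamma C_1u_0/C_0$ for $T\le j<2T$. Then $\|v_j\|\le\gamma C_1$ and $\sum_{j=T}^{2T-1}\kappa^jv_j=\kappa^Tu_0$, so the starting point acts as $T$ additional gradient steps. Therefore
\[
\x_T=\sum_{j=0}^{T-1}\Bigl(\kappa^{2j}(v_{2j}+\kappa v_{2j+1})+\kappa^j\xi_{T-j}\Bigr).
\]
Since $2j\ge j$, the drift in each summand is known before its noise is drawn. Its norm is at most $\gamma C_1(1+\kappa)\kappa^{2j}$, which is proportional to the variance of that noise.

\textbf{Intuition.}
We want to give each noise vector a share of the total drift proportional to its variance, while moving drift only forward in time. For general parameters the shares contain fractions of steps, so we describe them as pieces of a path.

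\section{Algorithm and Certification}

\subsection{Block-wise noisy fine-tuning}

Let $[A_1\ \cdots\ A_k]$ be an orthogonal $d\times d$ matrix with $A_i\in\R^{d\times r_i}$. Block $i$ of a model $\x$ is $A_i^\top\x$, and the blocks determine $\x$. From a starting point $\x$, the algorithm of~\cite{dolgova} proceeds as follows.
\begin{enumerate}
\item For $i=1,\dots,k$, hold the other blocks fixed and update block $i$ from $b_0=A_i^\top\x$ by
\begin{equation}\label{eq:update}
b_t=\kappa\,b_{t-1}+u_t+\xi_t,\qquad u_t=-\gamma\,\Pi_{C_1}(A_i^\top g_{t-1}),\qquad t=1,\dots,T.
\end{equation}
Here $\xi_t\sim\mathcal N(0,\sigma^2I_{r_i})$, and $g_{t-1}$ is evaluated on $\mathcal D_r$ at the current \emph{full} model.
\item Fine-tune the resulting model on $\mathcal D_r$.
\end{enumerate}
Denote the output by $\mathcal M(\x)$. All randomness other than the $\xi_t$, such as mini-batch sampling, is collected in a \emph{seed} that is independent of the noise and of the starting point.

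Each block may have its own $\gamma,\lambda,\sigma,T,C_1$ and its own radius $C_0\ge0$. We write the block index, as in $C_{0,i}$, only when needed. Set
\[
w_t=\kappa^{T-t},\qquad L=w_0C_0+\gamma C_1\sum_{t=1}^Tw_t,\qquad V=\sum_{t=1}^Tw_t^2 .
\]
Block $i$ is \emph{calibrated} to the R\'enyi budget $\er_i$ of order $q$ if
\begin{equation}\label{eq:cal}
\frac{2qL^2}{\sigma^2V}\le\er_i .
\end{equation}
This is the inequality that~\cite{dolgova} solves to choose $\sigma$ and $T$; see Section~\ref{sec:cal}.

\subsection{Theoretical guarantees}

\begin{theorem}[Dolgova and Stich~\cite{dolgova}]\label{thm:main}
Let $q>1$ and $\delta\in(0,1)$. Suppose that every block satisfies \eqref{eq:cal}, and define $\varepsilon$ by \eqref{eq:eps}. Then
\begin{equation}\label{eq:pair}
\mathcal M(\x)\approx_{\varepsilon,\delta}\mathcal M(\x')\qquad\text{whenever }\|A_i^\top(\x-\x')\|\le2C_{0,i}\text{ for all }i.
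\end{equation}
In particular:
\begin{enumerate}
\item[(a)] \emph{Clipping.} Suppose the trained model is first clipped, either block by block to the radii $C_{0,i}$, or as a whole to a common radius $C_0=C_{0,i}$. Then block-wise NFT is an $(\varepsilon,\delta)$-unlearning algorithm.
\item[(b)] \emph{Proximity.} Suppose there is no initial clipping and $C_{0,i}=\Delta(\rho)/2$. Then the $(\varepsilon,\delta)$ guarantee holds conditionally on $\|\hat\x-\hat\x'\|\le\Delta(\rho)$, and an $(\varepsilon,\delta+\rho)$ guarantee holds unconditionally.
\end{enumerate}
\end{theorem}

The proximity guarantee of~\cite{dolgova} is the conditional one. In the unconditional form, an additive loss of $\rho$ cannot be avoided (Appendix~\ref{app:examples}).

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
The inequalities defining $\approx_{\varepsilon,\delta}$ are preserved by averaging, so we fix the seed. Let $\mathbf c=(\x+\x')/2$. We describe the run from $\x$. The run from $\x'$ is treated in the same way, with the same $\mathbf c$.

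\textbf{Step 1: lay out the drift.}
Fix a block $i$ and put $u_0=A_i^\top(\x-\mathbf c)$, so that $\|u_0\|\le C_0$. Let $F\colon[0,L]\to\R^{r_i}$ be the piecewise linear path with nodes $F(0)=0$ and
\[
F(\ell_t)=\sum_{j=0}^tw_ju_j,\qquad\text{where}\quad\ell_t=w_0C_0+\gamma C_1\sum_{j=1}^tw_j,\quad 0\le t\le T.
\]
By the bounds on $\|u_j\|$, the path $F$ is $1$-Lipschitz. Unrolling \eqref{eq:update} gives
\[
b_T=w_0A_i^\top\mathbf c+F(L)+\sum_{t=1}^Tw_t\xi_t .
\]

\textbf{Step 2: cut it.}
Put $\tau_t=\frac LV\sum_{j=1}^tw_j^2$, so that $\tau_0=0$ and $\tau_T=L$. By telescoping,
\begin{equation}\label{eq:sum}
b_T=w_0A_i^\top\mathbf c+\sum_{t=1}^TY_t,\qquad Y_t:=F(\tau_t)-F(\tau_{t-1})+w_t\xi_t .
\end{equation}
The cuts never run ahead of the algorithm:
\begin{equation}\label{eq:causal}
\frac{\tau_t}{L}=\frac{\sum_{j=1}^tw_j^2}{\sum_{j=1}^Tw_j^2}\le\frac{\sum_{j=1}^tw_j}{\sum_{j=1}^Tw_j}\le\frac{\ell_t}{L}.
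\end{equation}
After cross-multiplying, the first inequality reads $\sum_{1\le j\le t<n\le T}w_jw_n(w_j-w_n)\le0$, which holds because the weights are nondecreasing. The second adds $w_0C_0/(\gamma C_1)$ to the numerator and denominator of a fraction that is at most one. Thus the piece $F(\tau_t)-F(\tau_{t-1})$ depends only on $u_0,\dots,u_t$, and so is a function of the noise drawn before $\xi_t$.

\textbf{Step 3: compose.}
Let $Y$ list the vectors $Y_t$ of all blocks in order of execution. Each entry is a positive multiple of its noise vector plus a function of the earlier noise. By induction, the first $n$ entries and the first $n$ noise vectors determine each other. Hence, given any values of the earlier entries, $Y_t$ is Gaussian with covariance $w_t^2\sigma^2I$ and with a mean of norm at most
\[
\tau_t-\tau_{t-1}=Lw_t^2/V .
\]
The same holds for the list $Y'$ of the run from $\x'$. The two conditional means therefore differ by at most $2Lw_t^2/V$, and block $i$ contributes
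\[
\sum_{t=1}^T\frac{q\,(2Lw_t^2/V)^2}{2w_t^2\sigma^2}=\frac{2qL^2}{\sigma^2V}\le\er_i
\]
to the sum $E$ in Lemma~\ref{lem:comp}. So $Y\approx_{\varepsilon,\delta}Y'$. By \eqref{eq:sum}, the model after the last block is the same function of the list in both runs, and hence so is the fine-tuned output. This proves \eqref{eq:pair}.

Finally, average \eqref{eq:pair} over the starting points. In (a) its hypothesis always holds. In (b) it holds on the event $\|\hat\x-\hat\x'\|\le\Delta(\rho)$, whose complement has probability at most $\rho$.
\end{proof}

\begin{remark}
We bounded each conditional mean separately and never compared the gradients of the two runs. This is why their dependence on the frozen blocks needs no further argument.
\end{remark}

\begin{remark}
The R\'enyi form of the guarantee also follows. With $D_q=\frac1{q-1}\log\int p\,(p/p')^{q-1}$, averaging the integral bound in Lemma~\ref{lem:comp} over the seed gives $D_q\le\sum_i\er_i$ for the pairs (seed, list). Applying a common map cannot increase $D_q$~\cite{vanerven}, so $D_q(\mathcal M(\x)\,\|\,\mathcal M(\x'))\le\sum_i\er_i$.
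\end{remark}

\subsection{Subspace design}

Dolgova and Stich keep the noise level of full-space NFT by giving each block the radii $C_0/\sqrt k$ and $C_1/\sqrt k$, on the grounds that random blocks have roughly equal norms. The radius $C_1/\sqrt k$ is enforced by gradient clipping, but the initial discrepancy could be concentrated in one block. The certificate holds even then.

\begin{corollary}[Equal budgets without balance]\label{cor:equal}
Let $(\gamma,\lambda,\sigma,T,C_0,C_1)$ satisfy \eqref{eq:cal} with budget $\er$. For any orthogonal decomposition, run every block with these $\gamma,\lambda,\sigma,T$ and with gradient radius $C_1/\sqrt k$. If $\|\x-\x'\|\le2C_0$, then $\mathcal M(\x)\approx_{\varepsilon,\delta}\mathcal M(\x')$ with $\varepsilon=\er+\log(1/\delta)/(q-1)$.
\end{corollary}

\begin{proof}
The radii $C_{0,i}$ do not enter $\mathcal M$, so we may take $C_{0,i}=\frac12\|A_i^\top(\x-\x')\|$. Then $\sum_iC_{0,i}^2\le C_0^2$ and $L_i=w_0C_{0,i}+k^{-1/2}\gamma C_1\sum_{t=1}^Tw_t$. The triangle inequality in $\R^k$ gives $(\sum_iL_i^2)^{1/2}\le L$. Apply \eqref{eq:pair} with the budgets $\er_i=2qL_i^2/(\sigma^2V)$, whose sum is at most $\er$.
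\end{proof}

By averaging, the corollary also covers a random decomposition drawn independently of the models.

\subsection{Calibration}\label{sec:cal}

\textbf{Nothing is lost.}
In our notation, the analysis in \cite[Appendix~F]{dolgova} takes shifts $a_t\ge0$ with $\sum_{t=1}^Tw_ta_t=2L$ and charges the block $\sum_tqa_t^2/(2\sigma^2)$. By Cauchy--Schwarz, this charge is at least $2qL^2/(\sigma^2V)$, with equality for $a_t\propto w_t$. So \eqref{eq:cal} admits exactly the parameters that this analysis certifies, whether $\lambda C_0<C_1$ or $\lambda C_0\ge C_1$. Appendix~\ref{app:schedules} treats parameters that change from step to step.

\textbf{The closed form.}
Suppose $\theta=\lambda C_0/C_1\in(0,1)$ and $\kappa^T=1-\theta$. Then $L=(2-\theta)C_0$ and $V=\theta(2-\theta)/(\gamma\lambda(2-\gamma\lambda))$, so \eqref{eq:cal} becomes
\[
\sigma^2\ge\gamma(2-\gamma\lambda)\,\frac{2q}{\er_i}\Bigl(2-\frac{\lambda C_0}{C_1}\Bigr)C_0C_1 .
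\]
These are the step count and noise level of \cite[Theorem~3.1]{dolgova}. If that step count is not an integer, both analyses require \eqref{eq:cal} at the integer actually used.

\section{Conclusion}

The certificate for block-wise NFT is Gaussian composition applied to a regrouping of the output. With $k=1$, the same argument certifies the gradient-clipping method of~\cite{koloskova}.

The argument relies on each update being a scalar contraction plus a bounded drift. It does not replace shifted divergences or shifted interpolation when the contraction is nonlinear, as for projected or unclipped gradient descent on a convex loss.

\appendix

\section{Related work}\label{app:related}

\paragraph{Shifted divergences.}
Feldman et al.~\cite{feldman} introduced shifted R\'enyi divergences for contractive noisy iterations. Koloskova et al.~\cite{koloskova} adapted them to clipped gradients of arbitrary losses, and Dolgova and Stich~\cite{dolgova} extended that analysis to blocks. We know of no other proof of the block-wise theorem. The one-block cost in \eqref{eq:cal} is also derived from~\cite{koloskova} in \cite[Appendix~H.2]{audit}. Allocating shifts in proportion to variance appears in \cite[Corollary~2.14]{fkt}. The lengths of our pieces are the known optimal shifts, rescaled, and \eqref{eq:causal} corresponds to the requirement that the running shift stay nonnegative.

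\paragraph{Shifted interpolation.}
The closest technique is that of Bok, Su, and Altschuler~\cite{bok}, who already reduce amplification by iteration to composition. Their auxiliary process starts on one run, shares its noise with the other, and is steered to meet the latter at the final step. The update map is evaluated along this new process, and its distance to the run is tracked recursively. Their general theorem assumes Lipschitz updates, so it would need adapting to cover arbitrary clipped gradients. Benarroch, Atif, and Capp\'e~\cite{benarroch1,benarroch2} apply the technique to unlearning with convex losses, and their conditions compare weighted partial sums of sensitivities and variances, much as \eqref{eq:causal} does. Our proof has no process to steer and no distance to track: \eqref{eq:sum} is an identity among the vectors that a single run has already computed.

\paragraph{Matrix mechanisms.}
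Expressing an output as a linear function of noisy linear measurements is the principle of the matrix mechanism~\cite{li}, which was extended to adaptive gradient streams in~\cite{denisov}. There the factorization is chosen to design the noise. Identity \eqref{eq:sum} can be read as a lower-triangular factorization that is used only in the analysis and reproduces the noise NFT already adds.

\section{Additional proofs}

\subsection{Step-dependent parameters}\label{app:schedules}

The algorithm of~\cite{dolgova} keeps its parameters constant within a block. The shifted-divergence method allows general schedules, and so does our proof, once the cuts are moved.

\begin{proposition}
Let step $t$ of block $i$ use $\gamma_t\ge0$ and $\sigma_t>0$, with $\kappa_t=1-\gamma_t\lambda>0$. Given $a_1,\dots,a_T\ge0$, define the running shift by $z_0=2C_0$ and $z_t=\kappa_tz_{t-1}+2\gamma_tC_1-a_t$. If all $z_t\ge0$ and $z_T=0$, then Theorem~\ref{thm:main} holds with \eqref{eq:cal} replaced by $\sum_{t=1}^Tqa_t^2/(2\sigma_t^2)\le\er_i$.
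\end{proposition}

\begin{proof}
In Section~\ref{sec:proof}, take
\[
w_t=\prod_{j=t+1}^T\kappa_j,\qquad
\ell_t=w_0C_0+C_1\sum_{j=1}^t\gamma_jw_j,\qquad L=\ell_T,\qquad
\tau_t=\frac12\sum_{j=1}^tw_ja_j .
\]
Since $w_t\kappa_t=w_{t-1}$, induction gives $w_tz_t=2(\ell_t-\tau_t)$. Hence $\tau_t\le\ell_t$ and $\tau_T=L$, which is all that Step~2 needs. In Step~3 the conditional means differ by at most $w_ta_t$ and the covariance is $w_t^2\sigma_t^2I$. So step $t$ contributes $qa_t^2/(2\sigma_t^2)$.
\end{proof}

\subsection{Two examples}\label{app:examples}

Both examples omit the final fine-tuning.

\paragraph{The block cost is attained.}
Take $d=k=2$ with the coordinate blocks, the loss $f(y_1,y_2)=-C_1y_1y_2$, and the starting points $\pm(C_0,1)$. While the first block is active, $u_t=\pm\gamma C_1$. Its final laws are thus $\mathcal N(\pm L,\sigma^2V)$, whose R\'enyi divergence of order $q$ is exactly $2qL^2/(\sigma^2V)$.

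\paragraph{The failure probability must appear.}
Take $d=k=1$ and the zero loss. Let $\hat\x'=0$, and let $\hat\x$ equal $M$ with probability $\rho$ and $0$ otherwise. Then $\Delta(\rho)=0$ for every $M>0$. As $M\to\infty$, the probability that the output exceeds $w_0M/2$ tends to $\rho$ for the run from $\hat\x$ and to $0$ for the run from $\hat\x'$. So an unconditional certificate based only on $\Delta(\rho)$ needs additive slack at least $\rho$.

\end{document}
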